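\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Xscr}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Linear Hypermodels with One Random Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Dwaracherla, Lu, Ibrahimi, Osband, Wen and Van Roy: a linear hypermodel with a ReLU base model can approximate any distribution over uniformly bounded functions on a finite domain.
The original proof relies on Brenier's theorem and a multivariate universal approximation theorem.
Ours needs only decimal expansions, the quantile function, and linear interpolation in one variable.
We place the inputs far apart on a line, add a single Gaussian bias, and read the output from a piecewise linear table.
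The resulting network is explicit and has three hidden layers.
\end{abstract}

\section{Introduction}

An agent that explores by Thompson sampling must be able to draw a random reward function that reflects its beliefs.
A \emph{hypermodel} does this by drawing an index from a fixed distribution and converting it into the parameters of a \emph{base model}, such as a neural network.
It is natural to ask how elaborate the conversion has to be.
\citet{dwaracherla2020} showed that, as far as expressive power is concerned, it can be trivial.
Copying a Gaussian index into some parameters of a ReLU network, with the others held fixed, suffices to approximate any distribution over uniformly bounded functions on a finite domain.

Their argument takes a transport map from optimal transport theory, approximates it by a network with one output for each point of the domain, and attaches a circuit that selects the desired output.
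In this paper we move the whole problem to the real line, where the map can be written down, approximation is interpolation, and selection is a single addition.

The paper answers two questions:
\begin{list}{}{\leftmargin=0em \itemsep=0pt \parsep=0pt}
\item {\bf Q: Is one random bias enough?}
\item {\bf A: Yes.} We prove the full theorem with a network whose output depends on the index through one bias.
\end{list}
\begin{list}{}{\leftmargin=0em \itemsep=0pt \parsep=0pt}
\item {\bf Q: Are optimal transport and approximation theorems needed?}
\item {\bf A: No.} Both the transport map and the network are given by formulas that can be checked directly.
\end{list}

The only earlier proof of the theorem that we know of is the original one, but there are several related results.
\citet{farquhar2020}, extending an informal argument of \citet{gal2016}, approximate a predictive distribution by applying the universal approximation theorem to its inverse distribution function.
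\citet{sharma2023} show that a few Gaussian biases suffice to approximate conditional distributions; they also use universal approximation, and they assume a continuous generator.
\citet{bailey2018}, \citet{perekrestenko2020} and \citet{yang2022} generate multivariate distributions from scalar noise with ReLU networks.
The construction of \citet{yang2022} is the closest to ours, and we share its device of a function that is constant on intervals of prescribed probability and linear on the short gaps between them.
It produces a vector-valued network whose output is close to the target in Wasserstein distance.
The theorem here also requires an exact transport map that is close to the network at the same index, and a scalar network that takes the point of the domain as its input.

Our other ingredients are also known.
Interleaving digits goes back to Cantor, and composing such an encoding with a quantile function is the standard way to generate a distribution from one uniform variable \citep[see][]{kallenberg2002}.
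\citet{zhang2017} fit finite data sets by projecting the inputs to a line.
Storing several univariate functions in one, on disjoint intervals, is familiar from the versions of Kolmogorov's superposition theorem due to \citet{lorentz1962} and \citet{sprecher1965}.
Our contribution is to combine these ideas into a direct proof, which assumes none of the cited results.

\section{Base Models and Hypermodels}

Let $\Xscr \subset \Re^{N_x}$ be a finite set with $K$ elements.
We identify a function $y : \Xscr \to \Re$ with a vector in $\Re^K$ and write $y[x]$ for its value at $x$.
The set $L_\infty(\Xscr,B)$ of functions with $\|y\|_\infty < B$ is then the cube $(-B,B)^K$.
All measures are Borel.

A base model is a neural network $f_\theta : \Xscr \to \Re$ whose output node is linear and whose hidden nodes apply the ReLU function $\sigma(u) = \max\{u,0\}$.
The vector $\theta$ lists its weights and biases.
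We use the linear hypermodel
\[
g_\nu(z) = \left[z^\top, \nu^\top\right]^\top ,
\]
which sets $K$ of these parameters equal to the components of an index $z \in \Re^K$ and the rest equal to a fixed vector $\nu$.
The index is drawn from a reference distribution $p_z$.

A \emph{transport map} from $p_z$ to a probability measure $\mu$ on $L_\infty(\Xscr,B)$ is a Borel map $H : \Re^K \to \Re^K$ such that $H(z)$ has distribution $\mu$ when $z \sim p_z$.
Such a map lands in $L_\infty(\Xscr,B)$ almost surely, and does so everywhere after a change on a null set.

\section{Is One Random Bias Enough?}

The following is Theorem 1 of \citet{dwaracherla2020}.

\begin{theorem}
\label{th:main}
Let $p_z = N(0,I_K)$, let $\epsilon, \delta, B > 0$, and let $\mu$ be any probability measure on $L_\infty(\Xscr,B)$.
Then one can find a transport map $H$ from $p_z$ to $\mu$, a ReLU base model $f_\theta$, and a linear hypermodel $g_\nu(z) = [z^\top,\nu^\top]^\top$ for which
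\[
P_{z \sim p_z}\left( \|f_{g_\nu(z)} - H(z)\|_\infty \le \epsilon \right) \ge 1-\delta .
\]
\end{theorem}

Appendix \ref{ap:proof} contains the complete proof.
The idea is to have the network compute
\[
\phi\big(a(x) + z_1\big),
\]
where $a$ is affine and $\phi$ is a piecewise linear function of one variable.
With high probability $z_1$ lies in a bounded interval $[-R,R]$.
If the numbers $a(x)$ are more than $2R$ apart, then the sum $a(x)+z_1$ determines both $x$ and $z_1$.
Each input thus has its own stretch of the line, on which $\phi$ can record how the output at that input should depend on $z_1$.
All inputs see the same $z_1$, so this controls their joint distribution.

It remains to decide what to record.
We encode a function as one real number by interleaving the digits of its $K$ values, generate that number from $z_1$ with its quantile function, and decode.
This gives an exact transport map.
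Because a quantile function is monotone, the leading digits of the code change only finitely many times as $z_1$ crosses the line.
A finite table therefore suffices, however irregular $\mu$ may be.

\section{Are Optimal Transport and Approximation Theorems Needed?}

The proof in \citet{dwaracherla2020} has three main steps, and each has an elementary replacement here.
First, it obtains $H$ from the theorem of \citet{brenier1991}.
Theorem \ref{th:main} does not ask for an optimal map, and ours is in general not optimal; we use this freedom to choose a map that is uniformly close to a step function of one variable.
Second, it truncates $H$, checks integrability, applies the $L^1$ approximation theorem of \citet{lu2017} in $K$ dimensions, and converts the error into a probability by Markov's inequality and a union bound.
We instead join the steps of the step function by line segments.
Third, it selects an output through clipping layers, a one-hot encoding of $x$, and a layer of gates.
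We instead add $a(x)$ to $z_1$.

The construction also yields an architecture.
The three hidden layers have widths $1$, $K$ and $N$, where $N \le 2K(20B/\epsilon)^K$ for $\epsilon \le B$.
This bound is exponential in $K$, but it does not depend on $\mu$ or $\delta$.

\section{Conclusion}

The universality of linear hypermodels on finite domains follows from two facts about the real line: the level sets of a monotone function are intervals, and widely spaced translates of a bounded interval are disjoint.
Outside an event of probability at most $\delta$, the hypermodel we construct is a finite weighted ensemble, with one bias choosing the member.
Like the original result, this concerns representation only and gives no guarantee that training will find such a network.

\appendix

\section{Universal Approximation via One Random Bias}
\label{ap:proof}

We construct the transport map first and the network second.

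\begin{lemma}
\label{le:transport}
Let $\epsilon$, $B$ and $\mu$ be as in Theorem \ref{th:main}, and let $z_1 \sim N(0,1)$.
There are a Borel map $h : \Re \to \Re^K$ with $h(z_1) \sim \mu$ and a partition of $\Re$ into nonempty intervals $I_1,\dots,I_m$ such that $\|h(t)-h(t')\|_\infty \le \epsilon$ whenever $t$ and $t'$ lie in the same interval.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:transport}:}
Let $n$ be the least positive integer with $10^{-n} \le \epsilon/(2B)$.
After rescaling each coordinate by $y \mapsto (y+B)/(2B)$, it suffices to treat a measure $\mu$ on $(0,1)^K$ with tolerance $10^{-n}$.

Give each number in $[0,1)$ its unique decimal expansion that does not end in repeating nines.
For $y \in (0,1)^K$, let $c(y)$ be the number whose digits are the first digits of $y_1,\dots,y_K$, then their second digits, and so on.
For $s = 0.s_1s_2\ldots \in [0,1)$, define $d(s) \in \Re^K$ by dealing the digits back out:
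\begin{equation}
\label{eq:decode}
d(s)_k = \sum_{j \ge 1} 10^{-j}\, s_{(j-1)K+k}, \qquad k = 1,\dots,K.
\end{equation}
Both maps are Borel, since each digit is.
An interleaved string does not end in repeating nines, so $c(y) \in [0,1)$ and $d(c(y)) = y$.

Let $Y \sim \mu$, let $F$ and $\Phi$ be the distribution functions of $c(Y)$ and $z_1$, and set
\[
q(t) = \min\{s : F(s) \ge \Phi(t)\}, \qquad h(t) = d(q(t)).
\]
The minimum exists and lies in $[0,1)$, because $F$ is right-continuous and $F(0^-) = 0 < \Phi(t) < 1 = F(1^-)$.
The function $q$ is nondecreasing, so $h$ is Borel.
Since $\Phi(z_1)$ is uniform on $(0,1)$, we have $P(q(z_1) \le s) = P(\Phi(z_1) \le F(s)) = F(s)$.
Thus $q(z_1)$ is distributed as $c(Y)$, and $h(z_1)$ is distributed as $d(c(Y)) = Y$.

The function $\lfloor 10^{nK} q(t) \rfloor$ is nondecreasing and takes $m \le 10^{nK}$ values, so its level sets are intervals $I_1,\dots,I_m$ that partition $\Re$.
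On each of them, the first $nK$ digits of $s = q(t)$ are fixed.
This fixes the first $n$ terms of (\ref{eq:decode}) for every $k$, and the remaining terms sum to a number in $[0,10^{-n}]$.
\textbf{q.e.d.}

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}:}
Take $h$ and $I_1,\dots,I_m$ from Lemma \ref{le:transport}.
Then $H(z) = h(z_1)$ is a transport map from $p_z$ to $\mu$.
Every interval is an increasing union of compact intervals, so there are nonempty compact intervals $J_i \subseteq I_i$ with
\[
P(z_1 \in J_1 \cup \dots \cup J_m) \ge 1-\delta .
\]
Fix points $t_i \in J_i$, and fix $R > 0$ such that $[-R,R]$ contains every $J_i$.

Choose a vector $w$ that is orthogonal to none of the finitely many differences $x-x'$ of distinct points of $\Xscr$.
By scaling $w$ up and then taking $b$ large, we can make the numbers $a(x) = w^\top x + b$, for $x \in \Xscr$, greater than $R$ and more than $2R$ apart.
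The $Km$ compact intervals $a(x)+J_i$ are then pairwise disjoint and lie in $(0,\infty)$.
Define
\[
\phi(u) = h(t_i)[x] \qquad \text{for } u \in a(x)+J_i ,
\]
and extend $\phi$ to a continuous function on $\Re$ that is affine on each gap between these intervals and constant on the two unbounded rays.
Let $u_1 < \dots < u_N$ be the endpoints of the intervals, and let $\beta_j$ be the change in the slope of $\phi$ at $u_j$.
Then
\[
\phi(u) = \phi(u_1) + \sum_{j=1}^N \beta_j\, \sigma(u-u_j),
\]
since the two sides are continuous, agree for $u \le u_1$, and have the same slope on every piece.

Our network is
\begin{equation}
\label{eq:network}
f_{g_\nu(z)}(x) = \phi(u_1) + \sum_{j=1}^N \beta_j\, \sigma\Big( \sigma\big( \sigma(w^\top x + b) + z_1 \big) - u_j \Big).
\end{equation}
Here $z_1$ is the bias of a single node in the second hidden layer.
We make $z_2,\dots,z_K$ the biases of $K-1$ further nodes in that layer, with zero incoming and outgoing weights.
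No other parameter depends on $z$, so listing the others in $\nu$ gives $g_\nu(z) = [z^\top,\nu^\top]^\top$.

Suppose that $z_1 \in J_i$ for some $i$, which happens with probability at least $1-\delta$.
For every $x \in \Xscr$, both $a(x)$ and $a(x)+z_1$ are positive, so the two inner ReLUs in (\ref{eq:network}) act as the identity and
\[
f_{g_\nu(z)}(x) = \phi\big(a(x)+z_1\big) = h(t_i)[x].
\]
Since $t_i$ and $z_1$ both lie in $I_i$, we conclude that $\|f_{g_\nu(z)} - H(z)\|_\infty = \|h(t_i)-h(z_1)\|_\infty \le \epsilon$.
\textbf{q.e.d.}

\medskip
For $\epsilon \le B$, the choice of $n$ gives $10^n \le 20B/\epsilon$, and hence the width bound $N \le 2Km \le 2K(20B/\epsilon)^K$.
The same proof covers an index that is uniform on $[0,1]^K$, which is Theorem 2 of \citet{dwaracherla2020}: take $(0,1)$ as the domain of $q$ and $h$, with $\Phi(t) = t$, and set $H(z) = 0$ when $z_1 \notin (0,1)$.

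\end{document}
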